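\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\VIP}{VIP}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\bS}{\mathbf S}
\newcommand{\bD}{\mathbf D}
\newcommand{\ty}{\tilde y}

\title[Short proofs for circumcentered direct methods]{On the convergence of
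circumcentered direct methods for variational inequalities: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Behling, Bello-Cruz, Iusem, Liu and Santos introduced two circumcentered
methods for variational inequalities over an intersection of convex sets, one
for paramonotone and one for monotone operators. We give short, self-contained
proofs of both convergence theorems from a single inequality. For the first
method, one compactness argument yields feasibility and optimality together,
and the contraction hypothesis on the approximate projections is not needed.
For the second, one identity determines the limit, and coerciveness is not
needed. An example shows that monotonicity in the second theorem cannot be
restricted to the feasible set.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Variational inequalities}
Throughout, $F:\R^n\to\R^n$ is continuous, the sets $C_1,\dots,C_m\subset\R^n$
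are closed and convex, and $C=\bigcap_{i=1}^mC_i$ is nonempty. The problem
$\VIP(F,C)$ asks for a point of
\[
X=\SOL(F,C):=\{u\in C:\ip{F(u)}{z-u}\ge0\text{ for all }z\in C\}.
\]
The operator $F$ is \emph{monotone} on a set if $\ip{F(x)-F(y)}{x-y}\ge0$ for
all $x,y$ in that set. It is \emph{paramonotone} there if, moreover, equality
forces $F(x)=F(y)$. We write $P_K$ for the projection onto a closed convex set
$K$, and $R_K=2P_K-I$ for the reflection. We also put
\[
G(x):=\frac{F(x)}{\max\{1,\nm{F(x)}\}},
\]
so that $G$ is continuous and $\nm{G(x)}\le1$.

\subsection{Gradient-type methods with relaxed projections}
The iteration $x^{k+1}=P_C(x^k-\beta_kG(x^k))$ is practical only if $P_C$ is
cheap. For strongly monotone $F$, Fukushima \cite{Fuk} projected instead onto
a halfspace containing $C$; see \cite{CGRZ,GRZ} for extensions. Bello Cruz and
Iusem treated paramonotone operators in \cite{BI10} and, with an inner loop and
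averaging, monotone ones in \cite{BI12}. Ogura and Yamada \cite{OY,YO} studied
paramonotone problems over the fixed point set of a nonexpansive or
quasi-shrinking map. Behling, Bello-Cruz, Iusem, Liu and Santos \cite{BBILS}
replaced the halfspace projection of \cite{BI10,BI12} by the circumcenter step
described next.

\subsection{Circumcentered reflections and approximate projections}
Let $\bS=S_1\times\dots\times S_m$, where each $S_i$ is a closed convex set
containing $C$, and let $\bD=\{(y,\dots,y):y\in\R^n\}$. For
$\mathbf y=(y,\dots,y)$, the \emph{circumcenter} of $\mathbf y$,
$R_\bS\mathbf y$ and $R_\bD R_\bS\mathbf y$ is the unique point of their
affine hull equidistant from all three \cite{BBS}. By
Proposition~\ref{p:circ} it exists and lies in $\bD$. We denote it by
$(T_\bS(y),\dots,T_\bS(y))$. The sets $S_i$ are supplied by operators of the
following kind, introduced in \cite{AABBIS}.

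\begin{definition}\label{d:sep}
A \emph{separating operator} for $C_i$ assigns to each $x\in\R^n$ a closed
convex set $S_i(x)\supset C_i$, in such a way that
\begin{equation}\label{e:sep}
x^j\to\bar x\ \text{ and }\ \dist(x^j,S_i(x^j))\to0
\quad\Longrightarrow\quad\bar x\in C_i .
\end{equation}
We fix one for each $i$ and write $\bS(x)=S_1(x)\times\dots\times S_m(x)$.
\end{definition}

These are conditions (i)--(iii) of \cite[Definition 1.4]{BBILS}. We do not
impose its condition (iv), a contraction estimate on compact sets.

\subsection{Contributions and assumptions}
The main results of \cite{BBILS} are its Theorem~3.5 with Corollary~3.6, for
the paramonotone method, and its Theorem~4.6, for the monotone method. We prove
them in Sections~\ref{s:para} and~\ref{s:mono}, using only textbook convex
analysis.

The analysis of the first method in \cite{BBILS} follows \cite{BI10}. After
boundedness, it has five stages: a contraction estimate for $T_\bS$, the limit
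$\dist(x^k,C)\to0$, the limit $\nm{x^{k+1}-x^k}\to0$, the existence of one
cluster point in $X$, and a crossing argument that excludes cluster points
outside $X$. Asymptotic feasibility is a separate stage in \cite{Fuk,CGRZ} too.
We replace these five stages by Lemma~\ref{l:descent}. The idea is to keep the
length of the circumcenter step in the basic inequality, and to look only at
iterations where $\dist(x^k,X)$ fails to drop. Along such iterations, that one
inequality makes every limit point both feasible and optimal. For the second
method, the identity \eqref{e:center} replaces the theory of projected
quasi-Fej\'er sequences used in \cite{BBILS}.

The ingredients have precedents. The formula for $T_\bS$ below is Pierra's
extrapolated parallel projection \cite{Pie}, whose Fej\'er inequality is well
known \cite{Com}. The alternative ``close to $X$, or moving closer'' is
classical for subgradient methods \cite[Chapter~2]{Sho}; see \cite{HD} for
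convex minimization with inexact feasibility steps. Controlling a residual only
along iterations without descent is a device used for strongly monotone
problems in \cite{Mai,HY}. The identity \eqref{e:center} is the
asymptotic-center argument of nonlinear ergodic theory; compare
\cite{Bru77,Pas}. Our contribution is to show that these elementary devices
suffice for the theorems of \cite{BBILS}, under fewer hypotheses.

The first assumption below is always in force. The others are invoked when
needed.

\begin{assumption}\label{a:step}
The stepsizes satisfy $\beta_k>0$, $\sum_k\beta_k=\infty$ and
$b:=\sum_k\beta_k^2<\infty$.
\end{assumption}

\begin{assumption}\label{a:para}
$X\neq\emptyset$, and $F$ is paramonotone on $C$.
\end{assumption}

\begin{assumption}[Coerciveness]\label{a:coer}
For some $\hat z\in C$, the inequality $\ip{F(x)}{x-\hat z}\ge0$ holds outside
a bounded set $W$.
\end{assumption}

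\begin{assumption}\label{a:mono}
$F$ is monotone on $\R^n$.
\end{assumption}

Two hypotheses in \cite{BBILS} need comment. First, coerciveness is used in the
proof of its Theorem~3.5 and is listed in Corollary~3.6, but not in that
theorem. Our Theorem~\ref{t:para} assumes it, and the supplementary
Proposition~\ref{p:nocoer} removes it when $F$ is paramonotone on $\R^n$.
Second, Theorem~4.6 of \cite{BBILS} calls $F$ monotone, and its proof applies
monotonicity at infeasible points, but the assumption it cites says monotone
\emph{on $C$}. We prove the theorem under Assumption~\ref{a:mono}. With
monotonicity on $C$ alone it is false (Example~\ref{x:drift}), and
Remark~\ref{r:onC} records what remains true.

Both algorithms are stated without their stopping tests, since the theorems
concern infinite sequences.

\section{Preliminaries}

The two propositions of this section are known. We include their proofs.

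\begin{proposition}\label{p:circ}
Let $S_1,\dots,S_m$ be closed convex sets containing $C$, and let $y\in\R^n$.
Then $T_\bS(y)$ is well defined, and $r:=\nm{T_\bS(y)-y}$ satisfies
\begin{align}
\nm{T_\bS(y)-z}^2+r^2&\le\nm{y-z}^2&&(z\in C),\label{e:fejer}\\
\dist(y,S_i)&\le\sqrt m\,r&&(1\le i\le m).\label{e:res}
\end{align}
\end{proposition}

\begin{proof}
Put $v_i=y-P_{S_i}(y)$, $\bar v=\frac1m\sum_iv_i$ and
$a=\frac1m\sum_i\nm{v_i}^2$. If $a=0$, the three points coincide and
$T_\bS(y)=y$. Let $a>0$. For $z\in C$, the projection inequality gives
$\ip{v_i}{y-z}\ge\nm{v_i}^2$, so $\ip{\bar v}{y-z}\ge a$. Thus $\bar v\ne0$,
and $\alpha:=a/\nm{\bar v}^2\ge1$ by convexity of $\nm{\cdot}^2$.

With $\mathbf v=(v_1,\dots,v_m)$, the three points are $\mathbf y$,
$\mathbf y-2\mathbf v$ and $\mathbf y-2R_\bD\mathbf v$. Their affine hull
contains $\mathbf y-\alpha P_\bD\mathbf v$. This point lies in $\bD$, so it is
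equidistant from the last two. It is equidistant from the first two because
$\nm{\mathbf v}^2=\alpha\ip{\mathbf v}{P_\bD\mathbf v}$. Hence
$T_\bS(y)=y-\alpha\bar v$. Now $r^2=\alpha a\ge a$ gives \eqref{e:res}, and
\[
\nm{T_\bS(y)-z}^2=\nm{y-z}^2-2\alpha\ip{\bar v}{y-z}+r^2\le\nm{y-z}^2-r^2.
\qedhere
\]
\end{proof}

For $y=x-\beta G(x)$ with $\beta>0$, expanding the right side of
\eqref{e:fejer} gives our basic inequality:
\begin{equation}\label{e:basic}
\nm{T_\bS(y)-z}^2+r^2\le\nm{x-z}^2-2\beta\ip{G(x)}{x-z}+\beta^2
\le(\nm{x-z}+\beta)^2\qquad(z\in C).
\end{equation}

Part (i) of the next proposition is Minty's lemma \cite{Min}. For part (ii),
see \cite{Bru75,Ius}.

\begin{proposition}\label{p:sol}
Let $F$ be monotone on $C$.
\begin{enumerate}
\item[(i)] $X=\{x\in C:\ip{F(z)}{x-z}\le0\text{ for all }z\in C\}$. In
particular, $X$ is closed and convex.
\item[(ii)] Let $F$ be paramonotone on $C$. If $u\in X$, $x\in C$ and
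$\ip{F(x)}{x-u}\le0$, then $F(x)=F(u)$, $\ip{F(u)}{x-u}=0$ and $x\in X$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Monotonicity gives ``$\subset$''. For ``$\supset$'', replace $z$ by
$x+t(z-x)$, divide by $t$, and let $t\downarrow0$.

(ii) We have $0\ge\ip{F(x)}{x-u}\ge\ip{F(u)}{x-u}\ge0$. Both products vanish,
so $F(x)=F(u)$. Hence $\ip{F(x)}{z-x}=\ip{F(u)}{z-u}\ge0$ for all $z\in C$.
\end{proof}

\section{The circumcenter method for paramonotone operators}\label{s:para}

\subsection{The algorithm}

\begin{algo}[{\cite[Algorithm 1]{BBILS}}]\label{alg:1}
Choose $x^0\in\R^n$. For $k\ge0$, set
\[
y^k=x^k-\beta_kG(x^k),\qquad x^{k+1}=T_{\bS(x^k)}(y^k).
\]
\end{algo}

\subsection{Convergence analysis}
Under Assumption~\ref{a:para}, put
\[
d_k=\dist(x^k,X),\qquad r_k=\nm{x^{k+1}-y^k},\qquad
\gamma(x)=\ip{G(x)}{x-P_X(x)}.
\]
The function $\gamma$ is continuous, and \eqref{e:basic} with $z=P_X(x^k)$
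gives
\begin{equation}\label{e:d}
d_{k+1}^2+r_k^2\le d_k^2-2\beta_k\gamma(x^k)+\beta_k^2\le(d_k+\beta_k)^2.
\end{equation}

\begin{lemma}\label{l:descent}
Let Assumption~\ref{a:para} hold. For every bounded set $B$ and every
$\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{e:descent}
d_{k+1}^2\le\max\{\varepsilon,\ d_k^2-\delta\beta_k\}
\end{equation}
for all sufficiently large $k$ with $x^k\in B$.
\end{lemma}

\begin{proof}
Otherwise there are indices $k_1<k_2<\cdots$ such that $x^{k_j}\in B$ and
\eqref{e:descent} fails for $k=k_j$ and $\delta=1/j$. By \eqref{e:d},
\[
d_{k_j+1}^2>\varepsilon\qquad\text{and}\qquad
2\gamma(x^{k_j})+\frac{r_{k_j}^2}{\beta_{k_j}}<\beta_{k_j}+\frac1j .
\]
Passing to a subsequence, let $x^{k_j}\to\bar x$. The second inequality gives
both $\gamma(\bar x)\le0$ and $r_{k_j}^2=O(\beta_{k_j})$. By \eqref{e:res},
\[
\dist(x^{k_j},S_i(x^{k_j}))\le\beta_{k_j}+\sqrt m\,r_{k_j}\to0
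\qquad(1\le i\le m),
\]
so $\bar x\in C$ by \eqref{e:sep}. As $\gamma(\bar x)\le0$,
Proposition~\ref{p:sol}(ii) gives $\bar x\in X$. But then
$d_{k_j+1}\le d_{k_j}+\beta_{k_j}\to0$, which contradicts the first
inequality.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 3.5, Corollary 3.6]{BBILS}}]\label{t:para}
Under Assumptions~\ref{a:para} and~\ref{a:coer}, the sequence of
Algorithm~\ref{alg:1} is bounded, $\dist(x^k,X)\to0$ and
$\nm{x^{k+1}-x^k}\to0$. In particular, every cluster point solves $\VIP(F,C)$,
and the sequence converges to the solution if there is only one.
\end{theorem}

\begin{proof}
Let $M$ bound $(\nm{x-\hat z}+\beta_k)^2$ over all $x\in W\cup\{x^0\}$ and all
$k$. By \eqref{e:basic}, $\nm{x^{k+1}-\hat z}^2$ is at most $M$ if $x^k\in W$,
and at most $\nm{x^k-\hat z}^2+\beta_k^2$ otherwise. By induction,
$\nm{x^k-\hat z}^2\le M+\sum_{j<k}\beta_j^2$, so $\{x^k\}$ is bounded.

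Given $\varepsilon>0$, Lemma~\ref{l:descent} therefore gives \eqref{e:descent}
for all $k$ from some index $K$ on. Iterating it,
\[
d_{k+1}^2\le\max\Big\{\varepsilon,\ d_K^2-\delta\sum_{j=K}^k\beta_j\Big\},
\]
and the right side equals $\varepsilon$ for large $k$. Thus $d_k\to0$. Finally,
\eqref{e:d} gives $\nm{x^{k+1}-x^k}\le r_k+\beta_k\le d_k+2\beta_k\to0$.
\end{proof}

This completes the proof of the first main result. Coerciveness served only to
bound the sequence. The following supplement, which is not used later, does
without it.

\begin{proposition}\label{p:nocoer}
Under Assumptions~\ref{a:para} and~\ref{a:mono}, either $\nm{x^k}\to\infty$ or
all conclusions of Theorem~\ref{t:para} hold. In both cases, every cluster
point solves $\VIP(F,C)$.
\end{proposition}

\begin{proof}
Suppose that $\{x^k\}$ has a cluster point. It suffices to show that it is
bounded.

Fix $u\in X$, and let $e$ be a recession direction of $X$, so that
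$z_t=u+te\in X$ for all $t\ge0$. Monotonicity and Proposition~\ref{p:sol}(ii),
applied to $x=z_t$, give
\[
\ip{F(x^k)}{x^k-z_t}\ge\ip{F(z_t)}{x^k-z_t}=\ip{F(u)}{x^k-u}.
\]
By \eqref{e:basic}, the affine function
$t\mapsto\nm{x^{k+1}-z_t}^2-\nm{x^k-z_t}^2$ is then bounded above on $t\ge0$.
Its slope is $-2\ip{x^{k+1}-x^k}{e}$. Hence $\{\ip{x^k}{e}\}$ is nondecreasing.
Having a cluster point, it is bounded.

Take $\rho>\liminf_kd_k$ and $B=\{x^k:d_k\le\rho\}$. If $B$ were unbounded,
then $\nm{x^k}\to\infty$ and $x^k/\nm{x^k}\to e$ along a subsequence in $B$.
Along it $P_X(x^k)/\nm{x^k}\to e$ too, so $e$ would be a recession direction
of $X$ with $\ip{x^k}{e}\to\infty$, which is impossible. So $B$ is bounded. By
Lemma~\ref{l:descent} with $\varepsilon=\rho^2$, for large $k$ the inequality
$d_k\le\rho$ implies $d_{k+1}\le\rho$. Since it holds infinitely often, a tail
of $\{x^k\}$ lies in $B$.
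\end{proof}

\subsection{Sublevel sets of convex functions}\label{s:level}
Let $C_i=\{x:g_i(x)\le0\}$ with $g_i:\R^n\to\R$ convex, and take
\begin{equation}\label{e:half}
S_i(x)=\{z:g_i(x)+\ip{\xi}{z-x}\le0\},\qquad\xi\in\partial g_i(x).
\end{equation}
The subgradient inequality gives $C_i\subset S_i(x)$, and Cauchy--Schwarz
gives $g_i(x)\le\nm{\xi}\dist(x,S_i(x))$. Since $g_i$ is continuous and
$\partial g_i$ is locally bounded, \eqref{e:sep} follows. It still follows if
$\xi$ is chosen afresh at each step, or if one takes $S_i(x)=C_i$ for
$x\in C_i$.

The closed formulae in \cite[Section 3.3]{BBILS} linearize at $y^k$ rather than
at $x^k$. Our results also hold with $\bS(y^k)$ in place of $\bS(x^k)$: in
Lemma~\ref{l:descent}, apply \eqref{e:sep} to $y^{k_j}\to\bar x$.

\section{The explicit circumcenter method for monotone operators}\label{s:mono}

\subsection{The algorithm}
Let $C_i$ and $S_i$ be as in Subsection~\ref{s:level}, and put $g=\max_ig_i$
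and $g_+=\max\{g,0\}$. The method requires a constant $\theta>0$ and a Slater
point $w$, that is, $g(w)<0$. It measures infeasibility by
\[
q(y)=\frac{g_+(y)}{g_+(y)-g(w)}\,\nm{y-w},
\]
a continuous function that vanishes on $C$.

\begin{algo}[{\cite[Algorithm 2]{BBILS}}]\label{alg:2}
Choose $z^0\in\R^n$. For $k\ge0$, start from $y=z^k$ and repeat
$y\leftarrow T_{\bS(y)}(y)$ while $q(y)>\theta\beta_k$. Call the result
$\ty^k$, and set
\[
z^{k+1}=T_{\bS(\ty^k)}\big(\ty^k-\beta_kG(\ty^k)\big),\qquad
x^{k+1}=\frac1{\sigma_k}\sum_{j=0}^k\lambda_j\ty^j,
\]
where $\lambda_j=\beta_j/\max\{1,\nm{F(\ty^j)}\}$ and
$\sigma_k=\sum_{j=0}^k\lambda_j$.
\end{algo}

\subsection{Convergence analysis}
The first lemma, including its Slater estimate, goes back to \cite{BI12}.

\begin{lemma}\label{l:inner}
The inner loop terminates, $\nm{\ty^k-z}\le\nm{z^k-z}$ for all $z\in C$, and
$\dist(\ty^k,C)\le\theta\beta_k$.
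\end{lemma}

\begin{proof}
By \eqref{e:fejer}, inner steps do not increase the distance to any $z\in C$,
and their lengths are square summable. By \eqref{e:res} and \eqref{e:sep}, an
infinite loop would thus have a cluster point in $C$. There $q=0$, although
$q>\theta\beta_k$ along the loop, a contradiction.

If $g(y)>0$ and $t=g(y)/(g(y)-g(w))$, convexity gives $g(y+t(w-y))\le0$. Hence
$\dist(y,C)\le q(y)$ for every $y$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 4.6]{BBILS}}]\label{t:mono}
Let Assumption~\ref{a:mono} hold. If $X\ne\emptyset$, the sequences $\{x^k\}$
and $\{P_X(\ty^k)\}$ of Algorithm~\ref{alg:2} converge to the same point of
$X$. If $X=\emptyset$, then $\nm{x^k}\to\infty$.
\end{theorem}

\begin{proof}
Let $z\in C$. Lemma~\ref{l:inner}, \eqref{e:basic} and monotonicity give
\begin{equation}\label{e:step}
\nm{\ty^{k+1}-z}^2\le\nm{\ty^k-z}^2-2\lambda_k\ip{F(z)}{\ty^k-z}+\beta_k^2.
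\end{equation}
Summing, we get
\begin{equation}\label{e:sum}
\nm{\ty^{k+1}-z}^2+2\sigma_k\ip{F(z)}{x^{k+1}-z}\le c:=\nm{\ty^0-z}^2+b.
\end{equation}
We have $\sigma_k\to\infty$. Indeed, if $\sigma_k\le\sigma$ for all $k$, then
by \eqref{e:sum} the numbers $M_k=\max_{j\le k}\nm{\ty^j-z}$ satisfy
$M_k^2\le c+2\sigma\nm{F(z)}M_k$. So $\{\ty^k\}$ is bounded and
$\inf_k\lambda_k/\beta_k>0$, which contradicts $\sum_k\beta_k=\infty$.

Since $\dist(\cdot,C)$ is convex and $\lambda_j\le\beta_j$,
Lemma~\ref{l:inner} gives $\dist(x^{k+1},C)\le\theta b/\sigma_k\to0$. By
\eqref{e:sum}, $\limsup_k\ip{F(z)}{x^k-z}\le0$ for each $z\in C$. Hence every
cluster point of $\{x^k\}$ lies in $X$, by Proposition~\ref{p:sol}(i). If
$X=\emptyset$, there is no cluster point, and so $\nm{x^k}\to\infty$.

Now let $u\in X$. Then
$\ip{F(u)}{\ty^k-u}\ge\ip{F(u)}{\ty^k-P_C(\ty^k)}\ge-\theta\beta_k\nm{F(u)}$.
By \eqref{e:step}, the nonnegative sequence
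$\nm{\ty^k-u}^2+(1+2\theta\nm{F(u)})\sum_{j\ge k}\beta_j^2$ is nonincreasing.
Therefore
\[
\ell(u):=\lim_k\nm{\ty^k-u}^2
\]
exists, and $\{\ty^k\}$ and $\{x^k\}$ are bounded. Let $\bar x\in X$ be any
cluster point of $\{x^k\}$. The function $h(y)=\nm{y-u}^2-\nm{y-\bar x}^2$ is
affine, and $h(\ty^k)\to\ell(u)-\ell(\bar x)$. As $\sigma_k\to\infty$, the
averages $h(x^{k+1})=\sigma_k^{-1}\sum_{j\le k}\lambda_jh(\ty^j)$ have the same
limit, which must then equal $h(\bar x)$. That is,
\begin{equation}\label{e:center}
\ell(u)=\ell(\bar x)+\nm{u-\bar x}^2\qquad(u\in X).
\end{equation}
So $\bar x$ is the unique minimizer of $\ell$ on $X$. Thus $\{x^k\}$ has only
one cluster point, and $x^k\to\bar x$. Finally, each cluster point $y$ of
$\{\ty^k\}$ satisfies $\nm{y-u}^2=\ell(u)$ for all $u\in X$, so
$P_X(y)=\bar x$. Since $\{\ty^k\}$ is bounded and $P_X$ is continuous,
$P_X(\ty^k)\to\bar x$.
\end{proof}

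\begin{remark}\label{r:onC}
Suppose that $F$ is monotone only on $C$ and that Assumption~\ref{a:coer}
holds. Then $\{x^k\}$ is still bounded with all cluster points in $X$, as
asserted in \cite[Lemma 4.5]{BBILS}. Indeed, the induction in
Theorem~\ref{t:para} bounds $\{\ty^k\}$, so $\sigma_k\to\infty$. Monotonicity
between $P_C(\ty^k)$ and $z\in C$, with uniform continuity of $F$ on bounded
sets, gives $\ip{F(\ty^k)-F(z)}{\ty^k-z}\ge-o(1)$. This adds $o(\sigma_k)$ to
the right side of \eqref{e:sum}, and the second paragraph of the proof above
applies unchanged.
\end{remark}

\section{Two examples}

The proof of asymptotic feasibility in \cite[Lemma 3.4(ii)]{BBILS} treats
$T_\bS$ as nonexpansive. The first example shows why we have used only
\eqref{e:fejer} and \eqref{e:res}.

\begin{example}
In $\R^2$, let $S_1=\{(s,t):s+2t\le0\}$ and $S_2=\{(s,t):s-2t\le0\}$. The
formula $T_\bS(y)=y-\alpha\bar v$ gives $T_\bS(2,0)=(0,0)$ and
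$T_\bS(2,1)=(6/5,-3/5)$. These images are $3/\sqrt5>1$ apart, and the second
is not in $S_2$. So $T_\bS$ is neither nonexpansive nor the projection onto
$S_1\cap S_2$.
\end{example}

The second example shows that the whole sequence need not converge in
Theorem~\ref{t:para}. It also shows that Assumption~\ref{a:mono} in
Theorem~\ref{t:mono} cannot be replaced by monotonicity on $C$, even for
coercive $F$.

\begin{example}\label{x:drift}
Let $n=2$, $m=1$, $g(s,t)=t^2-1$, $w=0$, $\theta=2$ and $\beta_k=1/(k+1)$.
Define
\[
H_k=\sum_{j=0}^k\beta_j,\qquad s_k=\tfrac12\sin\log H_k,\qquad
t_0=\tfrac54,\qquad t_{k+1}=\tfrac12(t_k+1/t_k).
\]
Then $t_k$ decreases strictly to $1$. Moreover $t_k^2-1\le4^{-k}$, because
$t_{k+1}^2-1=(t_k^2-1)^2/(4t_k^2)$. Put $\psi(t_k)=(s_{k+1}-s_k)/\beta_k$.
Extend $\psi$ affinely between consecutive $t_k$, by a constant on
$[t_0,\infty)$, and by $0$ on $(-\infty,1]$. Since $|\psi(t_k)|\le1/(2H_k)$,
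the function $\psi$ is continuous and $|\psi|\le\frac12$. With
$Q=[-1,1]\times\{\frac32\}$, let
\[
F(x)=x-P_Q(x)-(\psi(t),0),\qquad x=(s,t).
\]
On $C=\R\times[-1,1]$, the map $F$ equals $I-P_Q$, which is firmly
nonexpansive and hence paramonotone, and $X=[-1,1]\times\{1\}$.
Assumption~\ref{a:coer} holds with $\hat z=0$, because $F-I$ is bounded.

At $(s_k,t_k)$ we have $F=(-\psi(t_k),t_k-\frac32)$, whose norm lies in
$(0,1)$, and the halfspace \eqref{e:half} is $\{t\le t_{k+1}\}$. For $m=1$ the
circumcenter step is the projection onto this halfspace. So a forward step
followed by a circumcenter step takes $(s_k,t_k)$ to $(s_{k+1},t_{k+1})$. Also
$q(s_k,t_k)\le2(t_k^2-1)\le\theta\beta_k$, so no inner step is taken. Starting
from $(s_0,t_0)$, Algorithm~\ref{alg:1} thus produces $x^k=(s_k,t_k)$, and
Algorithm~\ref{alg:2} produces $\ty^k=(s_k,t_k)$ with $\sigma_k=H_k$. The
stopping tests of \cite{BBILS}, $F(x^k)=0$ and $z^{k+1}=\ty^k$, are never met.

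The sum $\sum_{j\le k}\beta_js_j$ differs from
$\frac12\int_1^{H_k}\sin\log\tau\,d\tau$ by at most $b$, since the integrand is
$1$-Lipschitz on $[1,\infty)$. So the first coordinate of the average
$x^{k+1}$ in Algorithm~\ref{alg:2} is
\[
\tfrac14(\sin\log H_k-\cos\log H_k)+o(1).
\]
Now $\log H_k\to\infty$ with increments tending to $0$. Hence neither
algorithm has a convergent sequence $\{x^k\}$, and $P_X(\ty^k)=(s_k,1)$ does
not converge either.
\end{example}

\section{Concluding remarks}

The circumcenter entered the convergence proofs only through \eqref{e:fejer}
and \eqref{e:res}, and the value of the constant $\sqrt m$ played no role. The
same proofs therefore apply when $T_\bS$ is replaced by the projection onto
$\bigcap_iS_i$, or onto the farthest of the sets $S_i$. Since
Lemma~\ref{l:descent} rests on compactness, it gives no rate of convergence,
and it does not account for the speedups reported in \cite{BBILS}.

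\end{document}
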